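\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, amsthm, parskip, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\Var}{\operatorname{Var}}

\title{Polynomial mixing of zig-zag sampling for coalescent posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We bound the mixing time of the zig-zag process targeting the posterior of the Kingman coalescent under the infinite sites model.
For every data set and a given flat prior on a bounded range of mutation rates, the bound is a fixed power of the number $n$ of sequences times a function of the number of segregating sites.
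For data generated by the model at any fixed mutation rate, it is polynomial in $n$ with probability tending to one.
The process may start in any topology compatible with the data, and needs no velocity refreshment.
The main step is a Poincar\'e inequality for the posterior itself, which also applies to Metropolis--Hastings with nearest neighbor moves.
An example shows that exponential dependence on the number of segregating sites cannot be avoided.
\end{abstract}

\section{Introduction}\label{intro}

The zig-zag process \cite{BFR19} explores a target distribution along straight lines, reversing one coordinate of its velocity at a time.
Koskela \cite{Kos22} extended it to the $\tau$-space of ranked trees \cite{GD16}, and used it to sample the genealogy and mutation rate of $n$ DNA sequences under the Kingman coalescent \cite{Kin82}.
In simulations under the infinite sites model \cite{Wat75}, it scaled much better than Metropolis--Hastings.
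Simulations cannot rule out bottlenecks among the superexponentially many topologies, and no convergence rate was proved.
We ask whether this sampler, or any local sampler, reaches the coalescent posterior in polynomial time.

Most mixing results on trees concern targets without data.
The Aldous chain on cladograms \cite{Ald00, Sch02} was recently shown to mix in order $n^2$ steps \cite{FT26}.
The closest result to ours is that of Simper and Palacios \cite{SP22}, who proved that a local chain on ranked trees reaches the coalescent prior in $O(n^4)$ steps, and left the posterior for future work.
With data, local chains can be exponentially slow on mixtures of trees \cite{MV06}.
Rapid mixing is known for very short branches and very long sequences, where the chain acts as a local search for the generating tree \cite{SV11}.
Population genetic data are at the opposite extreme: of order $\log n$ mutations leave almost all of the tree unresolved.
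Exact recursions \cite{EG87} avoid MCMC, but their size is at least the product of the observed haplotype counts.
Importance samplers \cite{HUW08, FK24} have no known polynomial guarantee under the infinite sites model.

Our main result is that, for every data set with $M$ segregating sites and a flat prior on $(0,\Theta)$ for the mutation rate, the relaxation time of the process in \cite{Kos22} satisfies
\begin{equation*}
\trel \leq \big\{ n \, 2^{M+\Theta} (M+\Theta)^{I} \big\}^{c}.
\end{equation*}
Here $c$ is an absolute constant, and $I \leq M$ counts the mutations that are ancestral to another mutation.
Under the model, $M$ is of order $\log n$ and $I$ is at most of order $\log\log n$, so the bound is polynomial in $n$.
We know of no earlier polynomial mixing bound for a coalescent posterior.

The core of the argument is a Poincar\'e inequality for the posterior, which does not refer to any sampler.
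Passing from it to the zig-zag process takes a separate argument.
The explicit rates of \cite{ADNR21, LW22, EGH25} concern processes with refreshment and do not cover branching state spaces, and the ergodic theorems of \cite{BRZ19, BGRS23} do not track the dimension.

Section \ref{model} defines the posterior and the process.
Section \ref{poincare} states the Poincar\'e inequality, and Section \ref{mixing} gives the upper and lower bounds on mixing.
Section \ref{discussion} discusses their scope.
All proofs are in the appendix.

\section{The infinite sites posterior on $\tau$-space}\label{model}

A ranked topology $E$ on $n \geq 3$ leaves is a chain of partitions of $\{1,\ldots,n\}$, with $k$ blocks at \emph{level} $k$, in which level $k-1$ arises from level $k$ by merging two blocks.
Level $k \in \{2,\ldots,n\}$ lasts for time $t_k$; this variable is called $t_{n+1-k}$ in \cite{Kos22}.
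We draw trees with the root at the top, so that ``above'' means older.

The data consist of $M \geq 1$ mutations.
Mutation $\mu$ is carried by a nonempty proper subset $A_\mu$ of the leaves, and any two of these sets are nested or disjoint.
We consider only \emph{compatible} topologies, in which each $A_\mu$ is a block at some level.
We write $k \in \mu$ if $A_\mu$ is a block at level $k$, so that the edge carrying $\mu$ has length $l_\mu := \sum_{k \in \mu} t_k$.
Give the mutation rate $\theta$ a flat prior on $(0,\Theta)$ for a positive integer $\Theta$.
The posterior density of $E$ and $x := (t_2,\ldots,t_n,\theta)$ is
\begin{equation}\label{pi}
\pi(E,x) \propto \theta^M \prod_\mu l_\mu \exp\Big( -\sum_{k=2}^n a_k(\theta) t_k \Big), \qquad a_k(\theta) := \frac{k(k-1+\theta)}{2}.
\end{equation}

Ordering the sets $A_\mu$ by inclusion, with ties broken arbitrarily, gives the \emph{gene tree}.
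Its vertices are a root $\circ$, the mutations, and the leaves.
We call the root and the mutations \emph{types}.
A type $h$ has a set $\ch(h)$ of children, of which $n_h$ are leaves.
A mutation is \emph{internal} if one of its children is a mutation, and \emph{terminal} otherwise.
Let $I$ be the number of internal mutations, and set
\begin{equation*}
N := n+M, \qquad K := M+\Theta, \qquad B := n \, 2^K K^I.
\end{equation*}

Two topologies are neighbors across level $k$, written $E \sim E'$, if their partitions differ at level $k$ only.
Their orthants then share the face $\{t_k = 0\}$, on which their densities agree.
These are the swaps and pivots of \cite{Kos22}.

The zig-zag process $Z_s = (E_s, x_s, v_s)$ moves $x$ at velocity $v$.
The speeds $|v_i|$ are fixed, and may be any numbers in $[n^{-2}, n^2]$.
This includes the choice $|v_k| = \binom{k}{2}^{-1}$ of \cite{Kos22}.
With $U := -\log\pi$, the sign of $v_i$ flips at rate
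\begin{equation*}
\lambda_i(E,x,v) := (v_i \, \partial_i U(E,x))^+.
\end{equation*}
The process reflects at $t_n = 0$ and at $\theta = \Theta$.
When $t_k$ hits zero for some $k < n$, the sign of $v_k$ flips and $E$ jumps to a uniformly chosen neighbor across level $k$.
Faces on which $\pi$ vanishes are never hit.
The product $\tilde\pi$ of $\pi$ and the uniform law on velocities is stationary by \cite[Theorem 1 and Proposition 1]{Kos22}, with $\theta = \Theta$ as one more reflecting boundary.

\section{A Poincar\'e inequality for the posterior}\label{poincare}

Let $\pi(E)$ be the posterior probability of $E$.
For $E \sim E'$, let $\sigma(E,E')$ be the integral of the normalized density $\pi$ over their common face.
For a function $\phi$ on topologies, define
\begin{equation*}
\cE(\phi) := \sum_E \sum_{E' \sim E} \sigma(E,E') \big( \phi(E) - \phi(E') \big)^2.
\end{equation*}

\begin{thm}\label{thm_poincare}
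There is an absolute constant $c$ such that $\Var_\pi(\phi) \leq B^c \cE(\phi)$ for every data set and every $\phi$.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

The proof first replaces the coalescent clock by that of a Yule process.
The genealogies of different types then become conditionally independent given the mutation times, and can be handled directly.
The harder task is to mix the mutation times.
Their law has no evident convexity, and moving one mutation moves all of its descendants.
We connect two independent samples by a depth-first traversal of the gene tree, temporarily lifting the ancestors of the current vertex to the top of the tree.
Lifting one mutation can cost a factor of order $n$, but these costs telescope along each line of descent.

\begin{rmk}
Consider the Metropolis--Hastings chain for the marginal $\pi(E)$ that picks a uniform level and proposes a uniform neighbor across it.
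By \eqref{face} in the appendix, $\sigma(E,E') \leq a_n(\Theta) \min\{\pi(E),\pi(E')\}$.
Hence this chain has spectral gap at least $B^{-c'}$ for an absolute constant $c'$.
\end{rmk}

\section{Mixing of the zig-zag process}\label{mixing}

Let $P_t$ be the zig-zag semigroup and $\|\cdot\|$ the norm of $L^2(\tilde\pi)$.
The relaxation time is
\begin{equation*}
\trel := \inf\{ t : \|P_t f\| \leq e^{-1} \|f\| \text{ for all } f \text{ with mean zero} \}.
\end{equation*}

\begin{thm}\label{thm_zigzag}
There is an absolute constant $c$ such that $\trel \leq B^c$ for every data set.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

\begin{cor}\label{cor}
There are absolute constants $c$ and $c'$ for which the following hold.
\begin{enumerate}
\item Start in any compatible topology, with $x$ uniform on $[1,2]^{n-1} \times [1/2,1]$ and $v$ independent and uniform.
For $\delta \in (0,1/2)$, the law of the process is within total variation distance $\delta$ of $\tilde\pi$ from time $B^c \log(1/\delta)$ onwards.
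The expected number of flips and boundary crossings before that time is at most $B^{c'} \log^2(1/\delta)$.
\item Suppose the data are generated by the coalescent with a fixed mutation rate $\theta_0 > 0$, and that $\Theta \leq \log n$.
Then $B \leq n^{2(1+\theta_0)}$ with probability tending to one as $n \to \infty$.
\end{enumerate}
\end{cor}
\begin{proof}
See the appendix.
\end{proof}

\begin{rmk}
The simulations in \cite{Kos22} use a flat prior on $(0,\infty)$.
By \eqref{history} in the appendix, the $\theta$-marginal then has density of order $\theta^{-(n-1)}$ at infinity.
A process with bounded speed has $\trel = \infty$ for such a target, so some restriction on the prior is needed.
\end{rmk}

The next result shows that polynomial mixing can fail as soon as $M / \log n \to \infty$.

\begin{prop}\label{prop_slow}
For each $\Theta$ there are $c, C > 0$ such that, for every $n \geq 4$ and every positive multiple $M$ of $6$, some data set has $\trel \geq n^{-C} e^{cM}$.
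\end{prop}
\begin{proof}
See the appendix.
\end{proof}

\section{Discussion}\label{discussion}

We have shown that sample size alone does not create bottlenecks in the infinite sites posterior.
Whatever the data, $n$ enters the mixing time through a fixed power.
The worst-case dependence on the number of segregating sites lies between $e^{cM}$ and $e^{CM\log M}$ for fixed $\Theta$.
In the slow example, the bottleneck separates the two possible orders of a pair of mergers.

Our constants are large and we have not optimized them.
The results therefore do not quantify the advantage over Metropolis--Hastings observed in \cite{Kos22}.
They also do not cover the finite sites model.
Finally, the exponent in Corollary \ref{cor} grows linearly with $\theta_0$, and we leave open whether model-generated data admit a bound that is polynomial in $n$ and $\theta_0$ jointly.

\section*{Appendix}

We write $X \lesssim Y$ if $X \leq B^c Y$ for an absolute constant $c$, and $X \asymp Y$ if also $Y \lesssim X$.
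For any absolute constant $C$, the quantities $C^M$, $N$, $\Theta$ and $K^I$ are all $\lesssim 1$.
So is $(\log 2N)^I \leq 2N \cdot I!$.

\subsection*{Histories}

A \emph{history} $H$ consists of a rooted binary tree with tips $\ch(h)$ for each type $h$, glued along the gene tree, together with a total order of the $N-1$ \emph{events} that respects ancestry.
The events are the $n-1$ mergers and the $M$ mutations.
A history determines a topology $E(H)$, the level $k_\mu \geq 2$ of each mutation, and the number $m_k$ of mutations at level $k$.

Up to a constant, $\prod_\mu l_\mu$ is the volume of the set of correctly ordered positions of the mutations on their edges.
Hence \eqref{pi} is a marginal of
\begin{equation}\label{history}
\pi(H,x) \propto \theta^M \prod_{k=2}^n \frac{t_k^{m_k}}{m_k!} e^{-a_k(\theta) t_k},
\end{equation}
and $H$ has probability $p(H) \propto \int_0^\Theta \theta^M \prod_k a_k(\theta)^{-1} \prod_\mu a_{k_\mu}(\theta)^{-1} \rmd\theta$.
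Only histories with $m_k = 0$ contribute to the face $\{t_k = 0\}$.
Since $1 \leq a_k(\theta) \leq a_n(\Theta)$, neighbors across level $k$ satisfy
\begin{equation}\label{face}
\sum_{H : E(H) = E, \, m_k = 0} p(H) \leq \sigma(E,E') \leq a_n(\Theta) \pi(E).
\end{equation}

Terminal mutations have disjoint sets of carriers, so the $j$th oldest of them has level at least $j$.
Therefore every history satisfies
\begin{equation}\label{levels}
\prod_\mu \Big( 1 + \frac{K}{k_\mu} \Big) \leq (1+K)^I \binom{M+K}{M} \lesssim 1.
\end{equation}
The ratio $a_k(\theta)/(k+M)^2$ lies between $\frac14 (1+K/k)^{-2}$ and $1+K/k$.
By \eqref{levels},
\begin{equation}\label{weights}
p(H) \asymp \frac{w(H)}{\sum_{H'} w(H')}, \qquad w(H) := \prod_\mu (k_\mu + M)^{-2}.
\end{equation}

\subsection*{Proof of Theorem \ref{thm_poincare}}

Fix $\phi$, and write $\phi(H)$ for $\phi(E(H))$.
A \emph{regraft} detaches one merger together with one of its child subtrees.
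It reinserts the merger at any position and rank for which the result is a history, keeping the order of the other events.
The merger necessarily keeps its type.
Regrafts are reversible, and each history admits $\lesssim 1$ of them.
A regraft changes each $k_\mu$ by at most one, and so changes $p$ by a factor of at most $3^M$.
Let $\omega(H)$ be the maximum of $(\phi(H) - \phi(H'))^2$ over all $H'$ within two regrafts of $H$.

\begin{lem}\label{lem_regraft}
$\sum_H p(H) \omega(H) \lesssim \cE(\phi)$.
\end{lem}
\begin{proof}
Take a merger of type $h$ with a distinguished child subtree, and slide it upwards as follows.
If the preceding event is not its parent, exchange their ranks.
If the preceding event is its parent and is a merger, regroup the three lineages so that the older merger carries the distinguished subtree, and continue with that merger.
Stop directly below the mutation $h$, or at the top if $h = \circ$.
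This takes at most $N$ steps.
Two histories that differ by a regraft lead to the same final history, and every intermediate history is within one regraft of both.

A step that changes the topology moves to a neighbor across a level without mutations.
Let $\omega_0(H)$ be the sum of $(\phi(H) - \phi(E'))^2$ over all such neighbors $E'$.
Then $\omega(H) \lesssim \sum_{H'} \omega_0(H')$, where $H'$ ranges over histories within two regrafts of $H$.
Hence $\sum_H p(H)\omega(H) \lesssim \sum_H p(H)\omega_0(H)$, which is at most $\cE(\phi)$ by \eqref{face}.
\end{proof}

We now change the clock.
Give each event $e$ a time $y_e > 0$, increasing from the root towards the leaves, and put $y_\circ := 0$.
For a mutation $j \in \ch(h)$, set
\begin{equation*}
z_j := y_j - y_h, \qquad u_j := 1 - e^{-z_j}, \qquad s_j := 1 - e^{-y_j}.
\end{equation*}
Put $u_j := 1$ for leaves, and $\kappa := M/N$.
Let $\Q$ be the law on timed histories with density proportional to
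\begin{equation}\label{yule}
\prod_e e^{-y_e} \prod_\mu (s_\mu + \kappa)^{-2} \, \mathbf{1}\{ z \in [1/N, 4N]^M \}.
\end{equation}
We ignore the null set on which two mutations have the same time.

\begin{lem}\label{lem_yule}
$\Q(H) \asymp p(H)$ for every history $H$.
\end{lem}
\begin{proof}
Let $i_\mu \in [k_\mu, k_\mu + M)$ be the rank of $\mu$ among all events.
Then $\Q(H)$ is proportional to the expectation of the last two factors of \eqref{yule} when the times are the order statistics of $N-1$ standard exponentials.
Under that law, $s_\mu$ is the uniform order statistic $S_{i_\mu}$, where $S_i \sim \operatorname{Beta}(i, N-i)$.
By \eqref{weights}, it suffices to show that the expectation is within a factor $C^M$ of $\prod_\mu \{ N/(i_\mu + 2M) \}^2$.

If $i > 4M$, then $\E S_i^{-2M} = \prod_{r=1}^{2M} \frac{N-r}{i-r} \leq (2N/i)^{2M}$.
If $i \leq 4M$, we use $S_i + \kappa \geq \kappa$.
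In both cases $\E (S_i + \kappa)^{-2M} \leq \{ 6N/(i+2M) \}^{2M}$, and H\"older's inequality gives the upper bound.

The spacings between event times are independent exponentials with rates below $N$.
With probability at least $e^{-M}$, every spacing that ends in a mutation exceeds $1/N$.
Conditioning on this adds $1/N$ to those spacings, so that $z_\mu \geq 1/N$ and $s_\mu \leq S_{i_\mu} + \kappa$.
The last event time then has mean at most $N$, and $\sum_\mu N (S_{i_\mu} + 2\kappa)/(i_\mu + 2M)$ has mean $M$.
With probability at least $1/2$, they are at most $4N$ and $4M$ respectively.
The AM--GM inequality now gives the lower bound.
\end{proof}

Next we describe $\Q$ given $z$.
Measure time in the tree of type $h$ by $1 - e^{-(y - y_h)}$, so that its tip $j$ sits at $u_j$.
The trees of different types are independent, and each is uniformly distributed in these coordinates.
Let $V_h(u)$ be the total volume of the trees of type $h$.
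The \emph{heir} of $h$ is a fixed leaf child if $n_h > 0$, and the child with the largest $u_j$ otherwise.
For a mutation $\mu \in \ch(h)$, let $c_\mu$ be the number of lineages of type $h$ just above $\mu$.

Given the positions of the mergers of type $h$, the number of trees is the product over those mergers of $\binom{c}{2}$, where $c$ counts the lineages of type $h$ just below the merger.
This count starts at $1$ and ends at $n_h$, and each step down from $c \geq 2$ is matched by a step up to $c$.
So the number of trees is
\begin{equation}\label{count}
\text{const} \times \prod_{\mu} \binom{c_\mu}{2},
\end{equation}
where $\mu$ runs over the mutations in $\ch(h)$ other than the heir, and the constant depends only on $n_h$.

In the spirit of the lookdown construction \cite{DK96}, assign to each child $j$ other than the heir its own merger, at a position $\beta_j < u_j$.
Going through the children from the oldest shows that there are $\text{const} \times \prod_\mu (c_\mu - 1)$ such assignments.
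If we choose one uniformly, then $\beta \in \prod_j (0,u_j)$ has density proportional to $\prod_\mu c_\mu$.
Here
\begin{equation*}
c_\mu = 1 + |J_\mu(\beta)|, \qquad J_\mu(\beta) := \{ j \in \ch(h) \setminus \{\text{heir}\} : \beta_j < u_\mu \leq u_j \}.
\end{equation*}
Note that $\mu \in J_\mu(\beta)$ unless $\mu$ is the heir, in which case $c_\mu = 1$.
Writing $\E_0$ for expectation over independent uniform $\beta_j \in (0,u_j)$, we also get
\begin{equation}\label{volume}
V_h(u) = \text{const} \times \prod_{j \neq \text{heir}} u_j \times \E_0 \prod_\mu c_\mu.
\end{equation}

\begin{lem}\label{lem_conditional}
$\Var_\Q(\phi \mid z) \lesssim \E_\Q[ \omega \mid z ]$.
\end{lem}
\begin{proof}
The \emph{word} $W$ of a history lists its events in order, recording the name of each mutation and only the type of each merger.
It is determined by $z$ and $\beta$, and given these the history is uniform among those with word $W$.
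Write $\phi_W$ and $\omega_W$ for the corresponding means.

We first show that
\begin{equation}\label{word}
\Var(\phi \mid W) \lesssim \omega_W.
\end{equation}
Give each merger two slots, much as in \cite{SP22}.
A tree of type $h$ with ordered children is a bijection sending each of its non-root vertices to a slot of an older merger.
Number vertices and slots from the oldest.
Vertex $i$ may then use slots $1, \ldots, \ell_i$, where $\ell_i \geq i$ is non-decreasing.
The admissible bijections are exactly the products of transpositions $(1 \; j_1)(2 \; j_2) \cdots$ with $i \leq j_i \leq \ell_i$, because the first $i-1$ factors preserve $\{1,\ldots,\ell_i\}$; see \cite{DGH01} for such permutations.
Thus the $j_i$ are independent and uniform.

Replacing $j_i$ by $i$ exchanges the slots of at most two vertices, say $a$ and $a'$.
This takes at most two regrafts.
Indeed, suppose that their parents differ and that the parent of $a$ is the older.
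Move that merger, carrying $a$, to the top of the edge above $a'$, and then move it back carrying $a'$.
The Efron--Stein inequality now gives \eqref{word}.

Suppose next that $W'$ arises from $W$ by moving one merger upwards.
Regrafting that merger onto its own ancestral line maps histories with word $W$ to histories with word $W'$, and each image has $\lesssim 1$ preimages.
By \eqref{count}, the two sets have sizes within a factor $3^M$.
So the image of the uniform law has density $\lesssim 1$ with respect to the uniform law, and
\begin{equation}\label{word_step}
(\phi_W - \phi_{W'})^2 \lesssim \omega_W + \Var(\phi \mid W') \lesssim \omega_W + \omega_{W'}.
\end{equation}

Finally, take conditionally independent copies $\beta$ and $\beta'$, covering all types at once.
Exchange their coordinates one at a time in a uniformly random order, a device similar to that of \cite{MS04}.
For a mutation $\mu$ that is not an heir, let $R_\mu(\beta)$ be $|J_\mu(\beta)|$ divided by the smaller of the ranks of $\mu$ in $J_\mu(\beta)$ counted from the two ends of this order.
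At every stage, the two hybrids $\hat\beta$ and $\check\beta$ satisfy
\begin{equation*}
c_\mu(\beta) c_\mu(\beta') \leq 4 R_\mu(\beta) R_\mu(\beta') \, c_\mu(\hat\beta) c_\mu(\check\beta),
\end{equation*}
as one sees by counting only coordinates on the same side of the cut as $\mu$.
Each rank is uniform, so $\E \log R_\mu \leq 2$.
Hence at least half of all orders satisfy $\prod_\mu R_\mu(\beta) R_\mu(\beta') \leq e^{8M}$, and we condition the order on this event.

For a fixed order and stage, the map $(\beta,\beta') \mapsto (\hat\beta,\check\beta)$ preserves Lebesgue measure.
Integrating out $\check\beta$ shows that the density of $\hat\beta$ is at most $2(4e^8)^M$ times that of $\beta$.
We have joined $\beta$ to $\beta'$ in $n-1$ steps, each of which moves one merger.
By \eqref{word_step} and Cauchy--Schwarz, $\Var(\phi_W \mid z) \lesssim \E[\omega \mid z]$.
Adding the conditional expectation of \eqref{word} completes the proof.
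\end{proof}

We turn to the law of $z$.
Say that a mutation $j$ has \emph{scale} $a$ if $2^{-a-1} < u_j \leq 2^{-a}$.
For a mutation $j \in \ch(h)$, let $d_j \geq 1$ be the number of mutations in $\ch(h)$ with the same scale as $j$.
Let $D_j$ be the number of strict descendants of $j$ in the gene tree, with $D_\circ = N$.
Define
\begin{equation*}
r_j := n_h u_j + d_j, \qquad f_j := \frac{u_j r_j e^{-D_j z_j}}{(s_j + \kappa)^2}, \qquad \gamma_h := \frac{1}{\max_{j \in \ch(h)} u_j},
\end{equation*}
and put $\rho(z) := \prod_j f_j \prod_h \gamma_h$ on $[1/N,4N]^M$.
Here $\gamma_h = 1$ if $n_h > 0$, and $1 \leq \gamma_h \leq 2N$ always.

\begin{lem}\label{lem_marginal}
The density of $z$ under $\Q$ is $\asymp \rho(z)/\int\rho$.
If $z'$ arises from $z$ by decreasing one coordinate, then $\rho(z) \lesssim \rho(z')$.
\end{lem}
\begin{proof}
By \eqref{yule}, the density is proportional to $\prod_h e^{-|\ch(h)| y_h} V_h(u) \prod_\mu (s_\mu + \kappa)^{-2}$.
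We have $\sum_h |\ch(h)| y_h = \sum_j D_j z_j$.
In view of \eqref{volume}, it remains to compare $\E_0 \prod_\mu c_\mu$ with $\prod_\mu r_\mu$ up to a factor $C^d$, where $\mu$ runs over the $d$ mutations in $\ch(h)$.
Put
\begin{equation*}
b_\mu := \sum_{j \in \ch(h) : u_j \geq u_\mu} u_\mu / u_j \geq 1.
\end{equation*}
The $c_\mu$ are non-increasing functions of $\beta$, and $\E_0 c_\mu \geq b_\mu$.
Harris' inequality gives $\E_0 \prod c_\mu \geq \prod b_\mu$.

For an upper bound, expand the product by letting each $\mu$ choose either the term $1$ or an indicator $\mathbf{1}\{\beta_j < u_\mu\}$.
Make the choices in decreasing order of $u_\mu$.
Choosing $j$ multiplies the probability of the chosen events by $u_\mu/u_j$ if $j$ has not been chosen before, and by $u_\mu/u_{\mu'}$ if $j$ was last chosen by $\mu'$.
Distinct $j$ have distinct last choosers.
So the multipliers available to $\mu$ sum to at most $1 + 2b_\mu$, and $\E_0 \prod c_\mu \leq 3^d \prod b_\mu$.

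If $\mu$ is the $i$th largest mutation of its scale, then $b_\mu \geq n_h u_\mu + i/2 \geq r_\mu \, i/(2d_\mu)$.
Hence $\prod b_\mu \geq (2e)^{-d} \prod r_\mu$.
Conversely, let $d(a)$ count the mutations of scale $a$ in $\ch(h)$.
If $\mu$ has scale $a$, then $b_\mu/r_\mu \leq \sum_{a' \leq a} 2^{a'-a+1} d(a')/d(a)$.
These ratios sum to at most $4d$, so $\prod b_\mu \leq 4^d \prod r_\mu$ by AM--GM.

For the last claim, decreasing $z_j$ changes $u_j r_j$ by a factor of at most $2N^2$, and at worst halves each other $r_i$.
No other factor of $\rho$ decreases.
\end{proof}

\begin{lem}\label{lem_path}
There is a random sequence $Y_0, \ldots, Y_R$ in $[1/N,4N]^M$, with $R \leq 2M$, whose consecutive terms differ in one coordinate.
Its endpoints are independent copies of $z$, and each $Y_i$ has density $\lesssim \rho/\int\rho$.
\end{lem}
\begin{proof}
Let $z$ and $z'$ be independent copies, and let $z^*$ be independent of them and uniform on $[1/N,2/N]^M$.
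At each stage a mutation $j$ is \emph{old}, \emph{lifted} or \emph{new}, and its coordinate is $z_j$, $z_j^*$ or $z_j'$ accordingly.
All mutations start old.
We visit the root, where visiting a type $h$ means doing the following, one mutation at a time.
\begin{enumerate}
\item If $n_h = 0$, lift all internal children of $h$.
\item For each internal child $j$ in turn: lift $j$ if it is still old, visit $j$, and then make $j$ new if $n_h > 0$.
\item If $n_h = 0$, make all internal children of $h$ new.
\item Make all terminal children of $h$ new.
\end{enumerate}
Fix a stage, and let $L$ be the set of lifted mutations.
Then $|L| \leq I$, and the schedule has three properties.
\begin{enumerate}
\item[(a)] Every mutation ancestral to $j$ is lifted or has the same status as $j$.
\item[(b)] For all but at most one type with $n_h = 0$, the children that are not lifted have a common status.
The exception is a type currently in step 3 or 4.
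\item[(c)] The lifted mutations whose parent has $n_h > 0$ lie on one line of descent.
\end{enumerate}

Let $Y$ be the current vector.
As in \cite{JS89}, we bound its density using a complement $\bar Y$.
It takes old coordinates from $z'$, new coordinates from $z$, and arbitrary values in $[1/N,2/N]$ on $L$.
Neither vector depends on $z_L$ or $z'_L$.
We claim that
\begin{equation}\label{encoding}
\iint \rho(z) \rho(z') \, \rmd z_L \, \rmd z'_L \lesssim N^{-2|L|} \rho(Y) \rho(\bar Y).
\end{equation}
Given \eqref{encoding}, integrate over $\bar Y$, whose lifted coordinates range over a volume $N^{-|L|}$, and divide by $(\int\rho)^2$.
This bounds the density of the coordinates of $Y$ outside $L$ by $\lesssim N^{-|L|} \rho(Y)/\int\rho$.
The lifted coordinates of $Y$ have density $N^{|L|}$, so the lemma follows.

To prove \eqref{encoding}, first let $j$ be old.
By (a), $y_j(Y) \leq y_j(z) + 2\kappa$, so that $s_j(Y) + \kappa \leq 3(s_j(z) + \kappa)$.
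Suppose that $d$ sibling mutations share a scale in $z$, and that $d'$ of them are old.
For each of the latter, $r_j(z)/r_j(Y) \leq d/d'$, and $(d/d')^{d'} \leq 2^d$.
Hence $\prod_{j \text{ old}} f_j(z) \leq 18^M \prod_{j \text{ old}} f_j(Y)$.
The same argument compares $z'$ with $Y$ on new coordinates, $z$ with $\bar Y$ on new coordinates, and $z'$ with $\bar Y$ on old coordinates.

A lifted value of $u_j$ is at most twice the smallest possible value.
So if the children of $h$ that are not lifted have a common status, then $\gamma_h(z)\gamma_h(z') \leq 4\gamma_h(Y)\gamma_h(\bar Y)$.
The exceptional type in (b) costs a factor of at most $4N^2$.

Finally, let $j \in L$ have parent $h$.
By (a), $s_j + \kappa \leq 3M/N$ in both $Y$ and $\bar Y$.
Hence $f_j(Y)$ and $f_j(\bar Y)$ are at least $N/(18e^2M^2)$, which supplies the factor $N^{-2|L|}$ in \eqref{encoding}.
On the other hand, $s_j \geq u_j$ gives $f_j(z) \leq (n_h + M/u_j) e^{-D_j z_j}$.
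This bound depends only on $z_j$, and its integral is at most
\begin{equation*}
n_h/D_j + M \log 2N \leq (1 + n_h/D_j) \, M \log 2N.
\end{equation*}
The same holds for $z'$.
Since $1 + n_h/D_j \leq D_h/D_j$, property (c) shows that the product of these factors over $L$ telescopes to at most $N$.
The remaining losses are fixed powers of $(CM \log 2N)^I \lesssim 1$, which proves \eqref{encoding}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_poincare}]
Put $\bar\phi(z) := \E_\Q[\phi \mid z]$, $\nu(z) := \Var_\Q(\phi \mid z)$ and $\delta := 1/(8N^2)$.
Suppose that $z$ and $z'$ differ in one coordinate by at most $\delta$, so that their mutation times differ by at most $\delta$.
The two conditional laws of the trees and merger times are normalized restrictions of the same measure to sets $\Omega_z$ and $\Omega_{z'}$.
The intersection contains all configurations in which each merger of type $h$ is later than $y_h + \delta$, and earlier than $y_j - \delta$ for every mutation $j \in \ch(h)$ below it.

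The volume $V_h$ is increasing in $u$.
Multiplying the positions of its mutation tips by $\alpha \leq 1$ multiplies it by at least $\alpha^{|\ch(h)|-1}$, as one sees by scaling all merger positions.
Since $1 - e^{-(z_j - 2\delta)} \geq (1 - 2\delta N) u_j$, the intersection has conditional probability at least $\{ e^{-\delta}(1 - 2\delta N) \}^{n-1} \geq 1/2$ given $z$.
By symmetry the same holds given $z'$.
Comparing both means with the mean of $\phi$ on the intersection yields
\begin{equation}\label{overlap}
(\bar\phi(z) - \bar\phi(z'))^2 \leq 4\nu(z) + 4\nu(z').
\end{equation}

Let $\psi(z)$ be the sum of $\nu$ over all points of $[1/N,4N]^M$ obtained from $z$ by subtracting a non-negative multiple of $\delta$ from one coordinate.
There are $\lesssim 1$ terms, so $\E_\Q \psi \lesssim \E_\Q \nu$ by Lemma \ref{lem_marginal}.
If $z$ and $z'$ differ in one coordinate by any amount, then chaining \eqref{overlap} from the larger to the smaller gives $(\bar\phi(z) - \bar\phi(z'))^2 \lesssim \psi(z) + \psi(z')$.
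Applying this along the path of Lemma \ref{lem_path} shows that $\Var_\Q(\bar\phi) \lesssim \E_\Q \nu$.
By Lemmas \ref{lem_regraft}--\ref{lem_conditional},
\begin{equation*}
\Var_\pi(\phi) \lesssim \Var_\Q(\phi) \lesssim \E_\Q \nu \lesssim \E_\Q \omega \lesssim \cE(\phi). \qedhere
\end{equation*}
\end{proof}

\subsection*{Proof of Theorem \ref{thm_zigzag}}

Notation introduced in the previous proof is not used again.
We first record three properties of the dynamics, based on the formulas
\begin{equation*}
\partial_k U = a_k(\theta) - \sum_{\mu : k \in \mu} \frac{1}{l_\mu}, \qquad \partial_\theta U = \sum_k \frac{k t_k}{2} - \frac{M}{\theta}.
\end{equation*}

\emph{Time reversal.}
In stationarity, $(E_{-s}, x_{-s}, -v_{-s})$ has the same law as $Z$.
Indeed, a path and its reversal involve the same rates at their flips and the same boundary probabilities.
Their integrated rates differ by the increment of $U$, because $\lambda_i(E,x,v) - \lambda_i(E,x,-v) = v_i \partial_i U$.

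\emph{Number of events.}
If initially $\max_k t_k \leq R$ with $R \geq 1$, then
\begin{equation}\label{events}
\E[ \text{number of velocity changes by time } t ] \lesssim (R+t)(1+t).
\end{equation}
Changes in each coordinate alternate, so it suffices to count those from positive to negative.
Such flips have rate $\lesssim 1$ for $t_k$, and rate $\lesssim R+t$ for $\theta$.
Between two reflections at $\Theta$, the coordinate $\theta$ either travels to $\Theta/2$, or turns upwards at a value above $\Theta/2$, which happens at rate $\lesssim 1$.

\emph{Non-degeneracy.}
If $\sqrt\zeta \leq 1/(2n^2)$, then each straight segment of a trajectory spends time $\lesssim \sqrt\zeta$ in $\{ |\partial_i U| < \zeta \}$.
To see this, let $\chi$ denote $\partial_i U$ along the segment.
For $i = \theta$ we have $-\chi'' = 2Mv_\theta^2/\theta^3 \gtrsim 1$.
For $i = k$,
\begin{equation*}
\chi' = \frac{k v_\theta}{2} + \sum_{\mu : k \in \mu} \frac{l_\mu'}{l_\mu^2}, \qquad -\chi'' = 2 \sum_{\mu : k \in \mu} \frac{(l_\mu')^2}{l_\mu^3}.
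\end{equation*}
Where $|\chi| < \zeta$ and $|\chi'| < \sqrt\zeta$, we have $\sum 1/l_\mu \leq a_k + 1$ and $|\sum l'_\mu/l_\mu^2| \geq |v_\theta|/2$.
Hence $-\chi'' \gtrsim 1$ there, by Cauchy--Schwarz.
In both cases $\chi$ is concave.
So the time spent with $|\chi| < \zeta$ and $|\chi'| < \sqrt\zeta$ is $\lesssim \sqrt\zeta$, and the time spent with $|\chi| < \zeta$ and $|\chi'| \geq \sqrt\zeta$ is at most $4\sqrt\zeta$.

\begin{proof}[Proof of Theorem \ref{thm_zigzag}]
We follow the space-time viewpoint of \cite{AAMN24, LW22}, and show that a function which loses little energy under the semigroup is nearly constant.
Let $\eps := B^{-c_0}$, where the absolute constant $c_0$ is large compared with all exponents hidden in $\lesssim$.
Put $T_0 := \eps^{-1/2}$ and $T := T_0 + 3$.
It suffices to prove that $\|P_{2T}f\|^2 \leq 1 - \eps^{44}$ for bounded $f$ with mean zero and $\|f\| = 1$, since then $\trel \leq 2T\lceil 2\eps^{-44} \rceil$.
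Suppose that this fails for some $f$.

For $s \in [-T,T]$, define $g(s,\cdot) := P_{T-s}f$ and $d(s,z) := \Var(f(Z_T) \mid Z_s = z)$.
By the strong Markov property, every stopping time $S \in [s,T]$ satisfies
\begin{equation}\label{martingale}
\E[ (g(S,Z_S) - g(s,z))^2 \mid Z_s = z ] \leq d(s,z), \qquad \int d(s,z) \, \tilde\pi(\rmd z) \leq \eps^{44}.
\end{equation}
Let $\mathfrak{m}$ be the product of Lebesgue measure in $s$ and $\tilde\pi$.
Integrals against $\mathfrak{m}$ run over all topologies and velocities.
Put $\xi_k := a_k(\theta) t_k$, and
\begin{equation*}
G := \{ x : \eps^2 \leq \xi_k \leq 1/\eps \text{ for all } k, \; \eps^2 \leq \theta \leq \Theta - \eps^2 \}.
\end{equation*}

\emph{Step 1: exceptional sets.}
Let $A \subseteq \{ \max_k \xi_k \leq 2/\eps \}$ be a set of positions $(E,x)$ in which each straight segment spends time at most $\eta$.
A trajectory that visits $A$ during $[-2,2]$ has $\max_k t_k \lesssim 1/\eps$ at time $-2$.
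By \eqref{events}, its expected time in $A$ given $Z_{-2}$ is $\lesssim \eta/\eps$.
Comparing $g(s,Z_s)$ with $g(-2,Z_{-2})$ through \eqref{martingale} gives
\begin{equation}\label{thin}
\int_{[-2,2] \times A} g^2 \, \rmd\mathfrak{m} \lesssim \eta/\eps + \eps^{44}.
\end{equation}
For $A = \{ \max_k \xi_k \leq 1/\eps \} \setminus G$ we can take $\eta \lesssim \eps^2$.

Now suppose that $\xi_k > 1/\eps$ at a time $s \in [-1,1]$.
Then $t_k > 2M$ throughout $[s - T_0, s + T_0]$, so $\partial_k U \geq 1/2$ there.
If $v_k > 0$ at time $s$, then $v_k$ has been positive since time $s - T_0$, despite a flip rate of at least $|v_k|/2$.
Given $Z_{s-T_0}$, this has probability at most $e^{-|v_k|T_0/2} \leq \eps$.
By time reversal, the same bound holds for $v_k < 0$ given $Z_{s+T_0}$.
Comparing $g(s,Z_s)$ with $g(s \mp T_0, Z_{s \mp T_0})$, and adding \eqref{thin}, we obtain
\begin{equation}\label{outside}
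\int_{[-1,1] \times G^c} g^2 \, \rmd\mathfrak{m} \lesssim \eps.
\end{equation}

\emph{Step 2: dependence on the velocity.}
Let $G_r$ be the set of points within distance $r\eps^{5/2}$ of $G$.
On $G_3$ we have $|\nabla U| \lesssim \eps^{-2}$.
Hence a displacement of size $\lesssim \eps^3$ from a point of $G_2$ changes $\pi$ by a factor of at most $2$.
It also meets no boundary, and the integrated flip rate along it is at most $1/2$.
Let $z = (E,x,v)$ with $x \in G_2$.
For $0 \leq u \lesssim \eps^3$, the path without flips in \eqref{martingale} gives
\begin{equation}\label{transport}
(g(s+u, E, x+uv, v) - g(s,z))^2 \leq 2d(s,z).
\end{equation}
Let $\Delta_i g$ be the change in $g$ when $v_i$ is flipped.
Apply \eqref{martingale} at the first flip, or at time $s + \eps^3$ if that is earlier.
Together with \eqref{transport}, this gives
\begin{equation*}
\int_0^{\eps^3} \big[ \lambda_i (\Delta_i g)^2 \big](s+u, E, x+uv, v) \, \rmd u \leq 8d(s,z).
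\end{equation*}
Integrate over $[-3,3] \times G_2$, and note that the two signs of $v_i$ have total rate $|v_i \partial_i U|$.
We get $\int_{[-2,2] \times G_1} |\partial_i U| (\Delta_i g)^2 \rmd\mathfrak{m} \lesssim \eps^{41}$.
On the set where $|\partial_i U| < \eps^{28}$, use non-degeneracy and \eqref{thin} with $\eta \lesssim \eps^{14}$.
It follows that $\int_{[-2,2] \times G_1} (\Delta_i g)^2 \rmd\mathfrak{m} \lesssim \eps^{13}$.
Let $F(s,E,x)$ be the average of $g$ over $v$.
By the Efron--Stein inequality,
\begin{equation}\label{velocity}
\int_{[-2,2] \times G_1} (g - F)^2 \, \rmd\mathfrak{m} \lesssim \eps^{13}.
\end{equation}

\emph{Step 3: dependence on time and position.}
Let $|u| \lesssim \eps^3$.
By \eqref{transport} and \eqref{velocity}, translating $(s,x)$ by $u(1,v)$ changes $F$ by $\lesssim \eps^{13}$ in mean square, averaged over $v$.
This holds on any neighborhood of $[-1,1] \times G$ of width $\lesssim \eps^3$.
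The sum of $(1,v)$ and $(1,-v)$ points in the time direction.
The difference of $(1,v)$ and $(1,v')$ points in direction $i$ if $v'$ is $v$ with its $i$th sign flipped, and conditioning on the sign of $v_i$ costs a factor of $2$.
Composing $2(n+1)$ translations therefore gives, for each $b \in [-\eps^3,\eps^3]^{n+1}$,
\begin{equation*}
\int_{[-1,1] \times G} (F(\cdot + b) - F)^2 \, \rmd\mathfrak{m} \lesssim \eps^{13}.
\end{equation*}
Let $\tilde F$ be the convolution of $F$ in $(s,x)$ with a product of squared cosine kernels supported on $[-\eps^3,\eps^3]$.
Each kernel has Fisher information of order $\eps^{-6}$.
By Cauchy--Schwarz, the integrals of $(F - \tilde F)^2$ and $|\nabla\tilde F|^2$ over $[-1,1] \times G$ are $\lesssim \eps^{13}$ and $\lesssim \eps^7$ respectively.

In the coordinates $(s, \xi, \log\theta)$, the set $[-1,1] \times G$ is a box of diameter $\lesssim 1/\eps$, and gradients grow by a factor $\lesssim 1/\eps$.
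For fixed $E$, the density becomes proportional to
\begin{equation*}
\theta^{M+1} \prod_k \frac{e^{-\xi_k}}{a_k(\theta)} \prod_\mu \sum_{k \in \mu} \frac{\xi_k}{a_k(\theta)}.
\end{equation*}
Replacing $a_k(\theta)$ by $k^2$ in the last product makes it log-concave.
This changes it by a factor $\asymp 1$, by \eqref{levels} applied to a history with each mutation at the top level of its edge.
A log-concave law on a convex set of diameter $D$ has Poincar\'e constant at most $D^2$ \cite{FNT12}.
Hence there are numbers $\phi(E)$ with
\begin{equation}\label{inside}
\int_{[-1,1] \times G} (g - \phi(E))^2 \, \rmd\mathfrak{m} \lesssim \eps^{-4}\eps^7 = \eps^3.
\end{equation}

\emph{Step 4: crossing a face.}
Let $E \sim E'$ across level $k$.
The \emph{core} of their face is the set where $\eps \leq \xi_j \leq 1/(2\eps)$ for all $j \neq k$, and $\eps \leq \theta \leq \Theta - \eps$.
It carries at least half of $\sigma(E,E')$.
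Indeed, condition on the history in \eqref{history}.
Then $\xi_j$ is Gamma distributed, with density at most $1$ and mean at most $M+1$.
The density of $\theta$ is $\theta^M$ times a function whose logarithm is $N$-Lipschitz, and so it is $O(N)$.
The same argument shows that $\pi(G) \geq 1/2$.

Consider starting points $(s,z)$ in topology $E$ with $s \in [-1,0]$, $v_k < 0$, $t_k \in [\eps^2, 2\eps^2]$, and the other coordinates in the core.
Run the process for time $u := 3\eps^2/|v_k|$.
Each mutated edge spans a level other than $k$, so $|\nabla U| \lesssim 1/\eps$ within distance $\lesssim \eps^2$ of the core.
Thus the starting points have $\mathfrak{m}$-measure $\gtrsim \eps^2 \sigma(E,E')$.
With probability at least $1/4$, the only event is a crossing into $E'$, which leads to a point $z'$.
Both positions lie in $G$.
The map $z \mapsto z'$ is injective, preserves volume, and changes $\pi$ by a factor of at most $2$.
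By \eqref{martingale},
\begin{equation*}
(\phi(E) - \phi(E'))^2 \leq 3(g(s,z) - \phi(E))^2 + 3(g(s+u,z') - \phi(E'))^2 + 12d(s,z).
\end{equation*}
Integrate over the starting points and sum over pairs of neighbors.
Each topology has at most $2n$ neighbors, so \eqref{inside} gives $\eps^2 \cE(\phi) \lesssim \eps^3$.

\emph{Step 5: conclusion.}
By Theorem \ref{thm_poincare}, $\Var_\pi(\phi) \lesssim \eps$.
Together with \eqref{outside} and \eqref{inside}, this gives a constant $\alpha$ and a time $s$ such that $\|g(s,\cdot) - \alpha\mathbf{1}_G\|^2 \lesssim \eps$.
Since $g(s,\cdot)$ has mean zero and $\pi(G) \geq 1/2$, we get $\alpha^2 \lesssim \eps$, and hence $\|g(s,\cdot)\|^2 \lesssim \eps$.
For large $c_0$, this contradicts $\|g(s,\cdot)\|^2 \geq \|P_{2T}f\|^2 > 1 - \eps^{44}$.
\end{proof}

\subsection*{Remaining proofs}

\begin{proof}[Proof of Corollary \ref{cor}]
On the initial box, the right hand side of \eqref{pi} is at least $2^{-M} e^{-n^3\Theta}$.
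Its total integral is at most $n^{2n} \Theta^{M+1} N!$, because $l_\mu \leq \sum_k t_k$ and $a_k \geq 1$.
So the initial law has density at most $e^R$ with respect to $\tilde\pi$, for some $R \lesssim 1$.
The total variation distance at time $t$ is then at most $\exp(R + 1 - t/\trel)$.
Theorem \ref{thm_zigzag} and \eqref{events} give the first part.

Under the model, $M/\log n \to \theta_0$ in probability \cite{Wat75}.
The expected number of mutations at level $k$ is $\theta_0/(k-1)$.
A uniformly chosen lineage at level $k$ has on average $j/k$ descendants at level $j \geq k$.
By memorylessness, the expected length of the tree below a mutation at level $k$ is
\begin{equation*}
\sum_{j=k}^n \frac{j}{k} \cdot \frac{2}{j(j-1)} \leq \frac{2(1 + \log n)}{k}.
\end{equation*}
Mutations fall at rate $\theta_0/2$, so
\begin{equation*}
\E I \leq \sum_{k=2}^n \frac{\theta_0}{k-1} \min\Big\{ 1, \frac{\theta_0(1 + \log n)}{k} \Big\} = O(\log\log n).
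\end{equation*}
Thus $I \log K = o(\log n)$ in probability.
With probability tending to one, $\log B \leq \{ 1 + (1+\theta_0)\log 2 + o(1) \} \log n$, which gives the second part.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_slow}]
Constants in this proof may depend on $\Theta$.
For $n = 4$, put $m = M/6$ mutations on each edge of the tree $((1,2),(3,4))$.
For larger $n$, add $n-4$ copies of sequence $1$.
Write $\pi_n$ for the posterior, and let $X$ and $X'$ be the heights of the most recent common ancestors of $\{1,2\}$ and $\{3,4\}$.

Let $n = 4$, and rescale $X$, $X'$ and the root height by $1/m$.
Given $\theta$, their density on $\{0 < x, x' < r\}$ is proportional to $e^{m\Psi_\theta}$, where
\begin{equation*}
\Psi_\theta = 2\log(xx') + \log\{(r-x)(r-x')\} - \frac{5+\theta}{2}(x+x') + \frac{|x-x'|}{2} - (1+\theta)r.
\end{equation*}
This tends to $-\infty$ at the boundary, and does so linearly at infinity, uniformly in $\theta \in [0,\Theta]$.
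Moving from $(x,x,r)$ to $(x+\delta,x-\delta,r)$ increases it by $\delta - O(\delta^2)$.
So its maximum on $\{x = x'\}$ is strictly below its global maximum, uniformly in $\theta$ by compactness.
Laplace's method gives $\pi_4(|X-X'| < 1) \leq Ce^{-cm}$.
By symmetry, $\pi_4(\pm(X-X') \geq 1)$ is bounded away from zero.

Let $\hat\pi_n$ be the unnormalized measure in \eqref{pi}.
Passing to the subtree spanned by the first four leaves can only lengthen the mutated edges and shorten the whole tree.
By consistency of the coalescent, $\hat\pi_n(X-X' \in A) \leq \hat\pi_4(X-X' \in A)$ for every Borel set $A$.
Conversely, restricting to trees whose $n-4$ youngest mergers join the copies of sequence $1$ gives
\begin{equation*}
\hat\pi_n(X-X' \in A) \geq \hat\pi_4(X-X' \in A) \prod_{k=5}^n \frac{\binom{k-3}{2}}{a_k(\Theta)} \geq n^{-C} \hat\pi_4(X-X' \in A).
\end{equation*}

Let $f$ be $X-X'$ truncated to $[-1,1]$ and centered.
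These bounds show that $\|f\|^2 \geq n^{-C}$ and $\pi_n(|X-X'| < 1) \leq n^C e^{-cm}$, after increasing $C$.
Along trajectories, $f$ is continuous and changes at rate at most $2n^3 \mathbf{1}\{|X-X'| < 1\}$.
Hence $\langle f, P_t f \rangle \geq \|f\|^2 - 4t \, n^{C+3} e^{-cm}$, which proves the claim.
\end{proof}

\end{document}
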